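\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\e}{\varepsilon}
\newcommand{\ap}{\alpha_\perp}
\newcommand{\hap}{\hat\alpha_\perp}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\rank}{\operatorname{rank}}

\title{Semiparametrically Optimal Tests for an\\ Arbitrary Cointegration Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

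\begin{document}
\maketitle

\begin{abstract}
We derive the semiparametric power envelope for testing that a $p$-dimensional vector autoregression of any finite order has cointegration rank $r$, for every $r<p$. \citet{Zhou23} obtained this envelope for $r=0$ and one lag, among asymptotically invariant tests. We show that the general problem reduces to a rank-zero problem of dimension $p-r$, in which the Fisher information $J$ of the innovations is replaced by $(\ap'J^{-1}\ap)^{-1}$. The bound covers models with and without a time trend and applies, in a local maximin sense, to all asymptotically valid tests. A test computed from least squares residuals attains it at any chosen alternative whenever the variance and the Fisher information are finite. The answer differs from the one previously suggested. Inference is in general not adaptive to the cointegrating vectors, and applying an optimal rank-zero test to the common trends is in general inefficient. That procedure loses power under multivariate $t$ innovations, and in a bivariate example it has only Gaussian power while the envelope is arbitrarily close to one.
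\end{abstract}

\section{Introduction}

The cointegration rank of a vector autoregression (VAR) is usually determined by testing the ranks $0,1,2,\dots$ in turn, as in \citet{Joh91}. Every step after the first has a null hypothesis of positive rank. The Gaussian tests have been refined by \citet{SL00} and \citet{BJN15}. \citet{Luc97,Luc98} and \citet{BL02} showed that non-Gaussian scores can raise power further.

How much power is available when the innovation density is unknown? For a single unit root, this was studied by \citet{Jan08} and \citet{ZAW19}, following the Gaussian analysis of \citet{ERS96}. \citet{HAW16} describe the limit experiments of the error-correction model with elliptical innovations. They obtain optimal rank tests in the locally asymptotically normal direction created by a deterministic drift. \citet{Zhou23} treats the direction created by the stochastic trends, where the experiment is Locally Asymptotically Brownian Functional \citep{Jeg95}. That paper finds the envelope of asymptotically invariant tests and shows that it is attainable, for a VAR(1) and the null hypothesis of no cointegration.

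The objective of the present paper is to solve the problem for every null rank and every lag order. Section~6 of \citet{Zhou23} discusses this case without proofs. It argues that inference is adaptive to the short-run dynamics, the loadings $\alpha$ and the cointegrating vectors $\beta$, and it proposes applying the rank-zero tests to an estimate of the common trends $\ap'y_t$. We confirm adaptivity to the short-run dynamics and to $\alpha$. Adaptivity to $\beta$ and efficiency of the proposed procedure both fail in general.

We make three contributions. The first is the envelope (Theorems~\ref{thm:rep} and~\ref{thm:env}). Let $\Sigma$ and $J$ be the covariance and the Fisher information of the innovations. The envelope is the rank-zero envelope in dimension $p-r$, evaluated at
\[
\Sigma_*=\ap'\Sigma\ap\qquad\text{and}\qquad J_*=(\ap'J^{-1}\ap)^{-1}.
\]
No invariance is imposed on the tests. The proof constructs a least favourable submodel, in the sense of \citet{Ste56}, along which the cointegrating vectors, the intercept, the trend and the density move together. Its limit is the rank-zero experiment, and the remaining drifts are removed by Hunt--Stein averaging.

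The second contribution is a test that attains the envelope (Theorem~\ref{thm:test}). All parameters and the critical value are estimated. The test uses no sample splitting and needs neither symmetry nor moments beyond the second. The projected score $\ap'J^{-1}\ell$ on which it rests has a counterpart in the limit theory of the pseudo-likelihood tests of \citet{Luc97,Luc98}. What we add is the bound over all tests and its attainment for unknown density.

The third contribution is an exact comparison with the conjectured answer (Corollary~\ref{cor:compare}). The matrix $J_*$ lies between the Fisher information of $\ap'\e_t$ and the matrix $\ap'J\ap$. The former governs tests based on the common trends, and the latter would be available if $\beta$ were known. We determine when each gap causes a strict difference in power.

Section~\ref{sec:model} states the model. Section~\ref{sec:env} derives the envelopes, and Section~\ref{sec:inf} constructs the tests. Section~\ref{sec:comp} compares powers, and Section~\ref{sec:disc} discusses the scope of the results. Proofs are in the Appendix.

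\section{Model}\label{sec:model}

The observations $y_1,\dots,y_T\in\R^p$ satisfy
\begin{align}
y_t&=\mu+\tau t+x_t,\label{eq:m1}\\
\Delta x_t&=\Pi x_{t-1}+\sum_{j=1}^{k-1}\Gamma_j\Delta x_{t-j}+\e_t,\label{eq:m2}
\end{align}
with $x_t=0$ for $t\le0$. The order $k\ge1$ is known, and the $\e_t$ are i.i.d.\ with density $f$. A superscript $d\in\{\mu,\tau\}$ distinguishes two cases: $d=\mu$ if $\tau=0$ is known, and $d=\tau$ if $\tau$ is unknown. For a given $r\in\{0,\dots,p-1\}$ we test
\[
H_0:\rank\Pi=r\qquad\text{against}\qquad H_1:\rank\Pi>r
\]
at level $\varrho\in(0,1)$. Put $q=p-r$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\mathfrak F_p$ for the set of densities that satisfy the next assumption.

\begin{assumption}\label{a:f}
The density $f$ has mean zero and finite covariance $\Sigma$. It has a weak gradient $\nabla f=-\ell f$, and $J=\E_f[\ell\ell']$ is finite.
\end{assumption}

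This is Assumption~1 of \citet{Zhou23} without positivity of $f$. It implies that $\sqrt f$ has the square-integrable weak gradient $-\frac12\ell\sqrt f$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\E_f[a\,\ell]=\E_f[\nabla a]\qquad\text{for every $a\in C^1(\R^p)$ with bounded gradient.}
\end{equation}
In particular $\E_f\ell=0$ and $\E_f[\e\ell']=I_p$, so $\Sigma$ and $J$ are nonsingular.

Under $H_0$ write $\Pi=\alpha\beta'$ with $p\times r$ matrices of full rank. Let $\ap$ and $\beta_\perp$ be $p\times q$ matrices with orthonormal columns such that $\ap'\alpha=\beta_\perp'\beta=0$. Set $\Gamma=I_p-\sum_j\Gamma_j$. If $r=0$, then $\ap=\beta_\perp=I_p$ and all terms containing $\alpha$ or $\beta$ are absent. We impose the usual $I(1)$ conditions.

\begin{assumption}\label{a:I1}
Every root of $\det\{(1-z)(I_p-\sum_j\Gamma_jz^j)-\Pi z\}$ satisfies $z=1$ or $|z|>1$, and $\ap'\Gamma\beta_\perp$ is nonsingular.
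\end{assumption}

With $\Sigma_*=\ap'\Sigma\ap$ and $J_*=(\ap'J^{-1}\ap)^{-1}$, define
\[
U=\ap'\e,\qquad F=J^{-1}\ap J_*,\qquad \ell_*=F'\ell,\qquad \xi=\ell_*-\Sigma_*^{-1}U,\qquad K_*=J_*-\Sigma_*^{-1}.
\]
Thus $U$ is the innovation of the common trends. Direct calculation gives $\ap'F=I_q$, $\Var\ell_*=J_*$ and
\begin{equation}\label{eq:cov}
\E_f[U\ell']=\ap',\qquad \E_f[\xi\ell']=K_*\ap',\qquad \E_f[U\xi']=0,\qquad \Var\xi=K_*.
\end{equation}
Hence $K_*\ge0$, and $\alpha'\ell$ is uncorrelated with $(U,\xi)$.

\section{Semiparametric Power Envelopes}\label{sec:env}

\subsection{Preliminaries}

From now on, fix a null parameter that satisfies Assumptions~\ref{a:f} and~\ref{a:I1}. We localize the dynamics by
\begin{equation}\label{eq:locPi}
\Pi_T=\Big(\alpha+\frac{A}{\sqrt T}\Big)\Big(\beta'+\frac{B\ap'\Gamma}{T}\Big)+\frac{\ap C\ap'\Gamma}{T},
\qquad \Gamma_{j,T}=\Gamma_j+\frac{G_j}{\sqrt T},
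\end{equation}
where $A\in\R^{p\times r}$, $B\in\R^{r\times q}$, $C\in\R^{q\times q}$ and $G=(G_1,\dots,G_{k-1})$. The matrix $(\beta,\Gamma'\ap)$ is nonsingular by Assumption~\ref{a:I1}. Therefore $\rank\Pi_T=r+\rank C$ for large $T$, and the null hypothesis is $C=0$.

The deterministic terms are localized by
\[
\mu_T=\mu+T^{-1/2}\mu_1,\qquad \tau_T=\tau+T^{-1/2}\tau_1+T^{-3/2}\tau_2,\qquad \beta'\tau_1=0,
\]
with $\tau_1=\tau_2=0$ if $d=\mu$. Put $\delta=\ap'\Gamma\tau_1$. In contrast to the case $r=0$, the intercept will appear in the limit.

For the density, let $\mathcal B=\{b\in L^2(f):\E_fb=0,\ \E_f[\e b]=0\}$. This subspace is closed and has finite codimension, so its bounded $C^1$ elements with bounded gradient are dense in it. For each $b\in\mathcal B$ fix such elements $b_T\to b$ with $\sup|b_T|=o(\sqrt T)$, taking $b_T=b$ when possible. Then
\[
f_T=f\,(1+b_T/\sqrt T)
\]
belongs to $\mathfrak F_p$ for large $T$, and $\sqrt T(\sqrt{f_T}-\sqrt f)\to\frac12b\sqrt f$ in $L^2(\R^p)$.

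We group the local parameters as
\[
\theta=(C,\gamma,\nu),\qquad\gamma=(A,B,G),\qquad\nu=(\mu_1,\tau_1,\tau_2,b).
\]
The law of the sample is $\mathrm P^{(T)}_\theta$, with expectation $\E_\theta$.

\subsection{The limiting experiment}

For mean-zero functions $a\in L^2(f)$, let $W_a$ be jointly Brownian motions with $\operatorname{Cov}(W_a(1),W_{\tilde a}(1))=\E_f[a\tilde a]$. Put $X=W_U$, $Y=W_\xi$ and
\begin{equation}\label{eq:h}
h(u)=(\ap C+\alpha B)(X(u)-u\delta)+\Gamma\tau_1-\Pi(\mu_1+u\tau_2),\qquad u\in[0,1].
\end{equation}
Under $\mathrm P^{(T)}_0$, let $S_t=\sum_{s\le t}\e_s$ and $z_t=(x_{t-1}'\beta,\Delta x_{t-1}',\dots,\Delta x_{t-k+1}')'$. Let $\mathcal T_T$ consist of the partial-sum process of $T^{-1/2}(\e_t,\ell(\e_t),b(\e_t))$ and the two statistics
\[
\frac1T\sum_t\ell(\e_t)S_{t-1}'\ap,\qquad N_T=\frac1{\sqrt T}\sum_t\ell(\e_t)'(A,G)z_t.
\]

\begin{proposition}\label{prop:labf}
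\begin{itemize}
\item[(a)] Under $\mathrm P^{(T)}_0$, $\mathcal T_T\Rightarrow(W_\e,W_\ell,W_b,\int_0^1\dd W_\ell\,X',N)$. Here $N\sim\mathcal N(0,\sigma^2)$ is independent of the Brownian motions, and $\sigma^2$ depends on $\theta$ only through $(A,G)$.
\item[(b)] Under $\mathrm P^{(T)}_0$, the likelihood ratio $\dd\mathrm P^{(T)}_\theta/\dd\mathrm P^{(T)}_0$ is a continuous function of $\mathcal T_T$ up to $o_P(1)$. Its limit is
\[
\Lambda_\theta=\exp\Big\{\int_0^1h'\dd W_\ell+W_b(1)-\frac12\int_0^1\|h(u)'\ell+b\|_{L^2(f)}^2\,\dd u+N-\frac{\sigma^2}2\Big\},
\]
and $\E\Lambda_\theta=1$.
\item[(c)] Under the measure with density $\Lambda_\theta$,
\begin{align*}
\dd X&=\{C(X-u\delta)+\delta\}\,\dd u+\dd Z_1,\\
\dd Y&=K_*\{C(X-u\delta)+\delta\}\,\dd u+\E_f[\xi b]\,\dd u+\dd Z_2,
\end{align*}
where $Z_1$ and $Z_2$ are independent Brownian motions with covariances $\Sigma_*$ and $K_*$.
\end{itemize}
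\end{proposition}

For elliptical $f$ and a different deterministic specification, an expansion of this kind is in \citet{HAW16}. Part (c) shows that the nuisance parameters affect $(X,Y)$ only by adding multiples of $u$.

\subsection{Eliminating the drifts using bridges}

We next recall the rank-zero experiment of \citet{Zhou23} in the form that we need. Let $\Omega>0$ and $H\ge\Omega^{-1}$ be $q\times q$ matrices, and put $K=H-\Omega^{-1}$. Let $\Q_C$ be the law of the solution of
\begin{equation}\label{eq:red}
\dd X=CX\,\dd u+\dd Z_1,\qquad \dd Y=KCX\,\dd u+\dd Z_2,\qquad X(0)=Y(0)=0,
\end{equation}
where $Z_1$ and $Z_2$ are independent Brownian motions with covariances $\Omega$ and $K$. We write $\Q_C\phi$ for the expectation of $\phi$. For any process put $\bar X=\int_0^1X\,\dd u$, $\tilde X=X-\bar X$ and $X^\circ(u)=X(u)-uX(1)$. Following \citet{ZAW19}, drifts are removed by passing to bridges, which leaves
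\[
\mathcal M^\mu=\sigma(X,Y^\circ),\qquad\mathcal M^\tau=\sigma(X^\circ,Y^\circ).
\]

Let $V=\Omega^{-1}X+Y$ and define
\begin{align*}
\mathcal R(C;X,V)&=\int_0^1(C\tilde X)'\dd V-\frac12\int_0^1(C\tilde X)'HC\tilde X\,\dd u+(C\bar X)'\Omega^{-1}\big(X(1)-\tfrac12C\bar X\big),\\
w_C&=C'\int_0^1(u-\tfrac12)\big(\dd V-HCX^\circ\dd u\big)+(I_q-\tfrac12C)'\Omega^{-1}C\,\overline{X^\circ},\\
D_C&=\tfrac1{12}C'HC+(I_q-\tfrac12C)'\Omega^{-1}(I_q-\tfrac12C).
\end{align*}
Stochastic integrals are It\^o integrals, with $\bar X$ and $X(1)$ taken outside the integral. The matrix $D_C$ is positive definite.

\begin{lemma}\label{lem:LR}
The log-likelihood ratio of $\Q_C$ to $\Q_0$ on $\mathcal M^d$ is
\[
L^\mu(C)=\mathcal R(C;X,V),\qquad
L^\tau(C)=\mathcal R(C;X^\circ,V)+\tfrac12w_C'D_C^{-1}w_C-\tfrac12\log\det(\Omega D_C).
\]
If $C\ne0$, its distribution under $\Q_0$ has no atoms.
\end{lemma}

Define
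\[
\pi^d(C;\Omega,H)=\sup\{\Q_C\phi:\ \phi\text{ is an $\mathcal M^d$-measurable test},\ \Q_0\phi\le\varrho\}.
\]
For $C\neq0$ the supremum is attained by $\phi^d_C=1\{L^d(C)>\kappa\}$, where $\kappa$ is a $(1-\varrho)$-quantile of $L^d(C)$ under $\Q_0$. The statistic $L^\mu$ is that of \citet{Zhou23}, and $L^\tau$ differs by a constant from the profile statistic of that paper. So $\pi^d(C;\Sigma,J)$ is the known envelope for $r=0$ and $k=1$.

\subsection{Eliminating the cointegrating vectors, and the power envelope}

Take $(\Omega,H)=(\Sigma_*,J_*)$. It remains to show that nothing outside $\mathcal M^d$ can be used to gain power. Since $\ap'(F-\ap)=0$, there is a unique $r\times q$ matrix $B_C$ such that
\[
\ap C+\alpha B_C=FC.
\]
For $\gamma=(A,B,G)$ put $\gamma_C=(A,B+B_C,G)$. This is the least favourable way for the cointegrating vectors to move with $C$.

\begin{theorem}\label{thm:rep}
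Fix $d$ and $\gamma$, and let $\phi_T$ be any sequence of tests. Every subsequence has a further subsequence along which, for some $\mathcal M^d$-measurable test $\phi$,
\[
\inf_\nu\liminf_T\E_{C,\gamma_C,\nu}\phi_T\ \le\ \Q_C\phi\ \le\ \sup_\nu\limsup_T\E_{C,\gamma_C,\nu}\phi_T\qquad\text{for all }C\in\R^{q\times q}.
\]
\end{theorem}

One test $\phi$ serves for all $C$. Thus a limiting power function that is free of $(\gamma,\nu)$ is, as a whole, the power function of a test in the rank-zero experiment. The Neyman--Pearson lemma then gives the envelope.

\begin{theorem}\label{thm:env}
Let $0\le r<p$, $k\ge1$ and $d\in\{\mu,\tau\}$. Suppose that $\limsup_T\E_{0,\gamma,\nu}\phi_T\le\varrho$ for all $\gamma$ and $\nu$. Then, for all $C$ and $\gamma$,
\begin{equation}\label{eq:env}
\inf_\nu\liminf_T\E_{C,\gamma,\nu}\phi_T\le\pi^d(C;\Sigma_*,J_*),
\end{equation}
and the same holds along every subsequence. If also $\E_{C,\gamma,\nu}\phi_T-\E_{C,\gamma,0}\phi_T\to0$ for all $\nu$, then
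\[
\limsup_T\E_{C,\gamma,\nu}\phi_T\le\pi^d(C;\Sigma_*,J_*)\qquad\text{for all }\nu.
\]
\end{theorem}

The bound holds at each value of $\gamma$. Only the density and the deterministic terms enter the infimum.

\begin{remark}
For fixed Euclidean parameters, the sample is a fixed function of the innovations. So the total variation distance between the laws indexed by $b$ and $\tilde b$ is at most $\frac12\|b-\tilde b\|_{L^2(f)}+o(1)$, by subadditivity of the squared Hellinger distance. The hypotheses of Theorem~\ref{thm:env} therefore need only be checked for a dense set of $b$. For $r=0$ the proof uses only $\mu_1=\tau_2=0$. Theorems~3.2 and~3.3 of \citet{Zhou23} are thus the case $r=0$, $k=1$ of the last assertion.
\end{remark}

\section{Semiparametric Inference}\label{sec:inf}

\subsection{Estimating the common trends and the efficient score}

All sums and averages in this section run over $t=k+1,\dots,T$. Regress $\Delta y_t$ by unrestricted least squares on $y_{t-1},\Delta y_{t-1},\dots,\Delta y_{t-k+1}$ and a constant, and also on $t$ if $d=\tau$. This gives $\hat\Pi$, $\hat\Gamma_j$, residuals $\hat\e_t$ and their sample covariance $\hat\Sigma$. Let the columns of $\hap$ be orthonormal left singular vectors of $\hat\Pi$ for its $q$ smallest singular values. Set
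\[
\hat U_t=\hap'\Big(\Delta y_t-\sum_j\hat\Gamma_j\Delta y_{t-j}\Big),\qquad
\hat X_t=\frac1{\sqrt T}\sum_{s=k+1}^t\hat U_s,\qquad\hat\Sigma_*=\hap'\hat\Sigma\hap.
\]

The score is estimated from the full $p$-dimensional residuals by a ridge regression based on \eqref{eq:ibp}. This way of estimating a score is due to \citet{Cox85}; see also \citet{Hyv05}.

\begin{assumption}\label{a:tune}
\begin{itemize}
\item[(a)] The functions $\psi_1,\psi_2,\ldots\in C^2(\R^p)$ have dense span in $L^2(f)$, and $\sum_j\sup(|\psi_j|^2+|\nabla\psi_j|^2+|\nabla^2\psi_j|^2)<\infty$.
\item[(b)] The integers $m_T$ and the numbers $\lambda_T>0$ satisfy $m_T\to\infty$, $\lambda_T\to0$ and $T\lambda_T^3\to\infty$.
\end{itemize}
\end{assumption}

This assumption does not restrict $f$. Take a dense sequence $\omega_j\in\R^p$, and divide $\cos(\omega_j'e)$ and $\sin(\omega_j'e)$ by $j(1+|\omega_j|^2)$. By uniqueness of Fourier transforms, these functions satisfy (a) for every $f$.

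Let $\psi=(\psi_1,\dots,\psi_{m_T})'$, with $m_T\times p$ Jacobian $\nabla\psi$. Let $\hat D_\psi$ be the average of $\nabla\psi(\hat\e_t)$, and let $\hat\Sigma_\psi$ be the sample covariance of $\psi(\hat\e_t)$. Define
\[
\hat\Theta=(\hat\Sigma_\psi+\lambda_TI)^{-1}\hat D_\psi,\qquad\hat J=\hat\Theta'\hat D_\psi,\qquad\hat J_*=(\hap'\hat J^{-1}\hap)^{-1},
\]
and
\begin{equation}\label{eq:lhat}
\hat\ell_{*t}=\hat J_*\Big[\hat U_t+\hap'\big\{\hat J^{-1}\hat\Theta'\psi(\hat\e_t)-\hat\e_t\big\}\Big].
\end{equation}
The function of $\hat\e_t$ in braces has average Jacobian zero, so errors in the residuals have no first-order effect on it. The same principle underlies residual augmented least squares \citep{IS08}. Finally, put $\hat H=\hat\Sigma_*^{-1}+(\hat J_*-\hat\Sigma_*^{-1})_+$, where $(\cdot)_+$ sets negative eigenvalues to zero.

\subsection{Semiparametrically optimal rank tests}

Choose a $p\times p$ matrix $M$, and put $\bar C=\ap'M\ap$ and $\hat C=\hap'M\hap$. Every reference alternative $\bar C$ arises in this way. For example, $M=cI_p$ gives $\bar C=cI_q$.

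Let $\hat L^d$ be the statistic of Lemma~\ref{lem:LR}, computed with $(\hat C,\hat\Sigma_*,\hat H)$ in place of $(C,\Omega,H)$ and with the following substitutions. In the term with index $t$, replace $X$ by $\hat X_{t-1}$, $X^\circ$ by $\hat X_{t-1}-\frac{t-1-k}{T-k}\hat X_T$, and $\dd V$ by $\hat\ell_{*t}/\sqrt T$. Replace $X(1)$ by $\hat X_T$, integrals in $\dd u$ by averages, and $u-\frac12$ by $t/T$ minus its average.

Let $\mathrm{pv}^d(x;C,\Omega,H)=\Q_0(L^d(C)>x)$, which can be computed by simulating two Brownian motions. The test is
\[
\hat\phi^d_T=1\big\{\mathrm{pv}^d(\hat L^d;\hat C,\hat\Sigma_*,\hat H)<\varrho\big\},
\]
with $\hat\phi_T^d=0$ if a required inverse does not exist.

The test does not depend on the basis $\hap$. It is exactly invariant to $\mu$. If $d=\tau$ it is also exactly invariant to $\tau$, because a change in $\tau$ only adds constants to $\hat U_t$ and $\hat\ell_{*t}$, and these are removed by the bridge and by the centred weights.

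\begin{theorem}\label{thm:test}
Let Assumptions~\ref{a:f}--\ref{a:tune} hold, let $\bar C\ne0$, and take $(\Omega,H)=(\Sigma_*,J_*)$. For every $\theta=(C,\gamma,\nu)$:
\begin{itemize}
\item[(a)] under $\mathrm P_\theta^{(T)}$, $\hat L^d$ converges weakly to the law of $L^d(\bar C)$ under $\Q_C$;
\item[(b)] $\E_\theta\hat\phi^d_T\to\Q_C\phi^d_{\bar C}$.
\end{itemize}
In particular, for all $\gamma$ and $\nu$,
\[
\E_{0,\gamma,\nu}\hat\phi^d_T\to\varrho\qquad\text{and}\qquad\E_{\bar C,\gamma,\nu}\hat\phi^d_T\to\pi^d(\bar C;\Sigma_*,J_*).
\]
\end{theorem}

The bound of Theorem~\ref{thm:env} is therefore sharp at every $C$, for every rank, every lag order and every $f\in\mathfrak F_p$.

\section{Power Comparisons}\label{sec:comp}

We first show that more information gives strictly more power, and then locate $J_*$ among the other relevant information matrices.

\begin{proposition}\label{prop:info}
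\begin{itemize}
\item[(a)] If $H_1\ge H_2\ge\Omega^{-1}$, then $\pi^d(C;\Omega,H_1)\ge\pi^d(C;\Omega,H_2)$. The inequality is strict if and only if $(H_1-H_2)C\ne0$.
\item[(b)] The density of $U$ belongs to $\mathfrak F_q$. Its Fisher information $J_U$ satisfies $\Sigma_*^{-1}\le J_U\le J_*\le\ap'J\ap$, with
\[
J_*-J_U=\E_f\Var(\ell_*\mid U),\qquad\ap'J\ap-J_*=\ap'J\alpha(\alpha'J\alpha)^{-1}\alpha'J\ap.
\]
\item[(c)] Let $f$ be positive and $C^1$. Then $J_U=J_*$ if and only if $\e-F_0U$ is independent of $U$ for some $p\times q$ matrix $F_0$ with $\ap'F_0=I_q$.
\end{itemize}
\end{proposition}

\begin{corollary}\label{cor:compare}
\begin{itemize}
\item[(a)] Let $d=\mu$, and suppose that $B=0$ is known. For each $C\ne0$ there is an oracle test with limiting size $\varrho$ and limiting power $\pi^\mu(C;\Sigma_*,\ap'J\ap)$, for all $A$, $G$ and $\nu$. This power exceeds the envelope if and only if $\alpha'J\ap C\ne0$.
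\item[(b)] Let $k=1$, and suppose that $\ap$ is known and $A=0$. The optimal asymptotically invariant rank-zero tests applied to $\ap'y_t$ have limiting power at most $\pi^d(C;\Sigma_*,J_U)$. This is below the envelope if and only if $(J_*-J_U)C\ne0$.
\end{itemize}
\end{corollary}

The argument for adaptivity to $\beta$ in \citet[Section~6]{Zhou23} relies on $\alpha'\ap=0$. Part (a) shows that the relevant matrix is $\alpha'J\ap$. For Gaussian innovations, the gain from knowing $\beta$ is the familiar gain from stationary covariates \citep{Han95,EJP05}.

The loss in (b) does not occur under Gaussianity, by Proposition~\ref{prop:info}(c). It arises from nonlinear dependence between the innovations of the common trends and the remaining innovations.

\begin{example}
Let $f$ be a $p$-variate $t$ density with $n>2$ degrees of freedom. Then $J=c_p\Sigma^{-1}$, where
\[
c_p=\frac{n(n+p)}{(n-2)(n+p+2)};
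\]
see \citet{LLT89}. The vector $U$ is $q$-variate $t$, so $J_U=c_q\Sigma_*^{-1}$, whereas $J_*=c_p\Sigma_*^{-1}$. Since $c_p>c_q$ when $r\ge1$, the reduction to common trends loses power at every $C\neq0$.
\end{example}

\begin{example}\label{ex:gap}
Let $p=2$, $r=k=1$ and $\Pi=\operatorname{diag}(0,-1)$, so that $\ap=(1,0)'$. Let $\e=(U,\,U^2-1+sZ)'$, where $U$ and $Z$ are independent standard normal and $s>0$. Then $\ell=(U-2UZ/s,\ Z/s)'$ and $J$ is diagonal. Hence
\[
\Sigma_*=J_U=1,\qquad J_*=1+4/s^2.
\]
The tests in Corollary~\ref{cor:compare}(b) have at most the Gaussian power $\pi^d(C;1,1)<1$, whatever the value of $s$.

The envelope, however, tends to one as $s\to0$ for every $C\ne0$. Indeed, $K_*^{-1/2}\int_0^1(u-\frac12)\dd Y$ is a function of $Y^\circ$ and is $\mathcal N(0,\frac1{12})$ under $\Q_0$. Under $\Q_C$ it equals $K_*^{1/2}C\int_0^1(u-\frac12)X\,\dd u+O_P(1)$. The last integral has a nondegenerate normal law that does not depend on $s$, and $K_*=4/s^2\to\infty$. So the two-sided test based on this statistic has power tending to one.
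\end{example}

\section{Discussion}\label{sec:disc}

For sequential rank determination one also wants consistency against fixed alternatives. To obtain it, reject in addition when the $(r+1)$th largest singular value of $\hat\Pi$ exceeds $T^{-1/2}$. This singular value is at most $|\hat\Pi\beta_\perp|$, which is $O_P(T^{-1})$ under every $\mathrm P^{(T)}_\theta$ by \eqref{eq:ols} below and contiguity. So Theorem~\ref{thm:test}(b) is unaffected. Under a fixed $I(1)$ or stationary alternative of larger rank, $\hat\Pi$ is consistent, and the modified test rejects with probability tending to one.

Our results are local to a null parameter of rank exactly $r$, and they make no claim about size when the true rank is smaller. As in the rank-zero case, each test is optimal at its reference alternative. We have not studied finite-sample performance or the practical choice of $m_T$ and $\lambda_T$.

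\appendix
\section{Proofs}

\subsection{Auxiliary facts}

Unless stated otherwise, statements about the sample are made under $\mathrm P_0^{(T)}$. We take $\mu=\tau=0$, which amounts to subtracting $\mu+\tau t$ from $y_t$.

By Granger's representation theorem \citep[Theorem~4.2]{Joh95}, $z_t=\sum_{j=1}^{t-1}\Phi_j\e_{t-j}$ with geometrically decaying $\Phi_j$. Thus $z_t$ differs from a mean-zero stationary ergodic sequence by a term that is geometrically small in $L^2$, and this term is negligible below. The stationary covariance $\Sigma_z$ is nonsingular. Indeed, for $t>k$ a nonzero linear combination of $z_t$ has the form $\sum_{j=1}^kc_j'x_{t-j}$ with some $c_j\ne0$. Its variance is at least $c_j'\Sigma c_j$ for the first such $j$.

Put $S^z_t=\sum_{s\le t}z_s$ and
\[
g_t=\big(1,\ t/T,\ S_{t-1}'/\sqrt T,\ (S^z_{t-1})'/\sqrt T\big)'.
\]
We use five facts.

\begin{itemize}
\item[(F1)] We have $\max_t|z_t|=o_P(\sqrt T)$. The vector $g_t$ is predictable, has bounded second moments, and converges weakly, as a process in $t/T$, to a continuous process. This follows from Donsker's theorem and the Beveridge--Nelson decomposition, which gives $S^z_t=(\sum_j\Phi_j)S_t+o_P(\sqrt T)$ uniformly in $t$ \citep{PS92}.

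\item[(F2)] If $\zeta_t$ is stationary, ergodic and integrable with mean zero, and $a$ is continuous, then $T^{-1}\sum_t\zeta_ta(g_t)=o_P(1)$. To see this, freeze $a(g_t)$ on a fixed number of equal blocks and apply the ergodic theorem on each block. The error is at most $T^{-1}\sum_t|\zeta_t|$ times the largest oscillation of $a(g_t)$ within a block. By (F1) it is small when the number of blocks is large.

\item[(F3)] Premultiplying \eqref{eq:m2} by $\ap'$ and summing gives
\[
\ap'\Gamma x_{t-1}=\ap'S_{t-1}-\ap'\sum_{j=1}^{k-1}\Gamma_j(\Delta x_{t-1}+\dots+\Delta x_{t-j}).
\]

\item[(F4)] Lenglart's inequality has two consequences. If the conditional second moments of vector martingale differences sum to $O_P(c_T^2)$, then their sum is $O_P(c_T)$, whatever the dimension, and likewise with $o_P$. If the conditional means of nonnegative adapted variables sum to $o_P(1)$, then so do the variables.

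\item[(F5)] Le Cam's first and third lemmas \citep[Lemma~6.4 and Theorem~6.6]{vdV98} state the following. Suppose that a statistic and the likelihood ratio converge jointly under $\mathrm P_0^{(T)}$, and that the limit $\Lambda$ of the ratio has mean one. Then the alternative is contiguous to $\mathrm P_0^{(T)}$, and the limit law of the statistic under the alternative is obtained by weighting with $\Lambda$.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:labf}}

(a) Up to the negligible term above, $(\e_t,\ell(\e_t),b(\e_t),\ell(\e_t)'(A,G)z_t)$ is a stationary ergodic square-integrable martingale difference sequence. Its last coordinate is uncorrelated with the others, because $z_t$ has mean zero and is independent of $\e_t$. The functional central limit theorem gives convergence of the partial sums. The integrator $T^{-1/2}\sum_t\ell(\e_t)$ is a martingale with bounded expected quadratic variation, so the stochastic integral converges jointly with them \citep[Theorem~2.2]{KP91}.

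(b) The expansion follows the usual quadratic-mean argument, as in \citet{HAW15}. The likelihood ratio is $\prod_tf_T(\e_t-v_t)/f(\e_t)$ with $v_t$ predictable. For $t\le k$ we have $v_t=O_P(T^{-1/2})$. For $t>k$,
\begin{align*}
v_t={}&(\Pi_T-\Pi)x_{t-1}+T^{-1/2}\sum_jG_j\Delta x_{t-j}\\
&+\Big(I_p-\sum_j\Gamma_{j,T}\Big)\tau_T-\Pi_T\{\mu_T+(t-1)\tau_T\}.
\end{align*}
Let $h_t$ be \eqref{eq:h} with $u$ replaced by $t/T$ and $X(u)$ by $\ap'S_{t-1}/\sqrt T$. It is a linear function of $g_t$. By \eqref{eq:locPi}, (F3) and $\beta'\tau_1=0$, there is a constant $c$ such that
\[
\big|\sqrt T\,v_t-(A,G)z_t-h_t\big|\le cT^{-1/2}(|z_t|+|g_t|),\qquad t>k.
\]
In particular $\max_t|v_t|=o_P(1)$ and $\sum_t|v_t|^2=O_P(1)$.

Translation is continuous in $L^2(\R^p)$, and it is differentiable at $\sqrt f$. Hence
\[
\Big\|\sqrt{f_T(\cdot-v)}-\sqrt f-\tfrac12(v'\ell+T^{-1/2}b)\sqrt f\Big\|_2=o(|v|+T^{-1/2})\qquad\text{as }|v|+T^{-1/2}\to0.
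\]
The first $k$ factors of the likelihood ratio therefore tend to one in probability, and we may sum over $t>k$. Put
\[
\chi_t=2\Big(\sqrt{f_T(\e_t-v_t)/f(\e_t)}-1\Big),\qquad s_t=T^{-1/2}\big[\{(A,G)z_t+h_t\}'\ell(\e_t)+b(\e_t)\big].
\]
Let $\E_{t-1}$ denote expectation given the past, and set $\mathcal Q_T=\sum_t\E_{t-1}s_t^2=O_P(1)$. The two estimates above give $\sum_t\E_{t-1}(\chi_t-s_t)^2=o_P(1)$ and
\[
\sum_t\E_{t-1}\chi_t=-\sum_t\big\|\sqrt{f_T(\cdot-v_t)}-\sqrt f\big\|_2^2=-\tfrac14\mathcal Q_T+o_P(1).
\]
By (F4), $\sum_t\chi_t=\sum_ts_t-\frac14\mathcal Q_T+o_P(1)$ and $\sum_t(\chi_t-s_t)^2=o_P(1)$. Square integrability and (F1) give $\max_t|s_t|=o_P(1)$. By (F2), $\sum_ts_t^2=\mathcal Q_T+o_P(1)$ and
\[
\mathcal Q_T=\frac1T\sum_t\|h_t'\ell+b\|_{L^2(f)}^2+\sigma^2+o_P(1).
\]
A Taylor expansion now shows that the log-likelihood ratio is
\[
2\sum_t\log(1+\chi_t/2)=\sum_ts_t-\tfrac12\mathcal Q_T+o_P(1).
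\]
Up to $o_P(1)$, this is a continuous function of $\mathcal T_T$ with limit $\log\Lambda_\theta$.

An exponential Brownian local martingale is a martingale if its integrand grows at most linearly in the running maximum of the Brownian motion \citep[Corollary~3.5.16]{KS91}. Since $h$ is affine in $X$ and $N$ is independent of the Brownian motions, $\E\Lambda_\theta=1$.

(c) By Girsanov's theorem, $W_a$ acquires the drift $\E_f[a\ell']h(u)+\E_f[ab]$. Apply this to $a=U$ and $a=\xi$, using \eqref{eq:cov}, $\E_f[Ub]=0$ and $\ap'h=C(X-u\delta)+\delta$.\qed

\subsection{Proof of Lemma~\ref{lem:LR}}

Girsanov's theorem gives
\[
\log\frac{\dd\Q_C}{\dd\Q_0}=\int_0^1(CX)'\dd V-\frac12\int_0^1(CX)'HCX\,\dd u
=\mathcal R(C;X,V)+(C\bar X)'Y(1)-\tfrac12(C\bar X)'KC\bar X.
\]
Under $\Q_0$, the variables $X(1)$, $Y(1)$ and $(X^\circ,Y^\circ)$ are independent. An integrand with zero time average has the same integral against $V$ as against $V^\circ$. So $\mathcal R(C;X,V)$ is $\mathcal M^\mu$-measurable, and integrating out $Y(1)$ gives $L^\mu$.

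Next write $X=X^\circ+uz$ with $z=X(1)\sim\mathcal N(0,\Omega)$. Expanding in $z$,
\[
\mathcal R(C;X,V)-\tfrac12z'\Omega^{-1}z=\mathcal R(C;X^\circ,V)+z'w_C-\tfrac12z'D_Cz.
\]
The coefficients on the right are $\mathcal M^\tau$-measurable, and the Gaussian integral over $z$ gives $L^\tau$. Maximizing over $z$ instead gives the profile statistic, which lacks only the determinant term.

Let $C\ne0$. Choose a vector $e$ with $Ce\ne0$, and a smooth scalar function $g\not\equiv0$ with $g(0)=g(1)=\int g=\int ug=0$. Under $\Q_0$, Gaussian regression on $\int\dot g\,e'\Omega^{-1}\dd X$ gives $X=X^\dagger+\zeta ge$, where $\zeta$ is a nondegenerate normal variable independent of $(X^\dagger,Y)$. The quantities $\bar X$, $X(1)$ and $w_C$ do not depend on $\zeta$, and $\int g\,\dd g=0$. The It\^o integral, as a limit of Riemann sums, expands bilinearly. Hence, given $(X^\dagger,Y)$, $L^d(C)$ is a quadratic polynomial in $\zeta$ with leading coefficient $-\frac12(Ce)'HCe\int g^2<0$. Its law therefore has no atoms.\qed

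\subsection{Proofs of Theorems~\ref{thm:rep} and~\ref{thm:env}}

\emph{Step 1: the least favourable submodel.} Fix $\gamma=(A,B,G)$. Let $\delta,\eta\in\R^q$, with $\delta=0$ if $d=\mu$. Put $c_\eta=\E_f[\e\xi']\eta$. By \eqref{eq:cov}, $\ap'c_\eta=0$. Define $\nu(\delta,\eta)$ by
\begin{gather*}
\beta'\tau_1=0,\qquad\ap'\Gamma\tau_1=\delta,\qquad\tau_2=-\beta(\beta'\beta)^{-1}B\delta,\\
\Pi\mu_1=\Gamma\tau_1-F\delta-c_\eta,\qquad b=\eta'\xi-c_\eta'\ell.
\end{gather*}
The equations for $\tau_1$ have a unique solution by Assumption~\ref{a:I1}. The equation for $\mu_1$ is solvable because $\ap'$ annihilates its right side; we take the solution of least norm. Finally, $b\in\mathcal B$ because $\E_f[\e b]=c_\eta-c_\eta=0$.

At $\theta=(C,\gamma_C,\nu(\delta,\eta))$, equation \eqref{eq:h} becomes
\[
h=F\{C(X-u\delta)+\delta\}+\alpha BX+c_\eta.
\]
Consequently
\[
h'\ell+b=\big[\{C(X-u\delta)+\delta\}'\ell_*+\eta'\xi\big]+(BX)'\alpha'\ell.
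\]
The two terms on the right are orthogonal in $L^2(f)$ by \eqref{eq:cov}. Thus $\Lambda_\theta=\Lambda^{(1)}_{C,\delta,\eta}\Lambda^{(2)}$, where the first factor is a function of $(X,Y)$ and
\[
\Lambda^{(2)}=\exp\Big\{\int_0^1(BX)'\dd W_{\alpha'\ell}-\frac12\int_0^1(BX)'\alpha'J\alpha BX\,\dd u+N-\frac{\sigma^2}2\Big\}.
\]
The factor $\Lambda^{(2)}$ does not depend on $(C,\delta,\eta)$. Since $W_{\alpha'\ell}$, $N$ and $(X,Y)$ are independent, $\E[\Lambda^{(2)}\mid X,Y]=1$.

\emph{Step 2: passing to the limit.} In this submodel $(A,G)$ is fixed, and $b$ is a linear combination of the coordinates of $\e$ and $\ell$. We may therefore drop the $b$-coordinate of $\mathcal T_T$, and the remaining statistic does not depend on $(C,\delta,\eta)$. By tightness, $(\phi_T,\mathcal T_T)$ converges weakly along a further subsequence. Let $\phi_\infty\in[0,1]$ be the first coordinate of the limit, and put
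\[
\phi_1(X,Y)=\E[\phi_\infty\Lambda^{(2)}\mid X,Y].
\]
By Step~1, we can choose a version of $\phi_1$ with values in $[0,1]$. By (F5) and Proposition~\ref{prop:labf}(c), for every $(C,\delta,\eta)$,
\begin{equation}\label{eq:lim}
\E_\theta\phi_T\to\E[\phi_\infty\Lambda_\theta]=\E[\phi_1\Lambda_\theta]=\Q_C\,\phi_1\big(X+u\delta,\ Y+uK_*(\delta+\eta)\big).
\end{equation}

\emph{Step 3: averaging.} This is the Hunt--Stein argument \citep[Chapter~8]{LR05}. The shift $(\delta,K_*(\delta+\eta))$ ranges over the vector space
\[
\mathcal V=\{0\}\times\col K_*\quad\text{if }d=\mu,\qquad\mathcal V=\R^q\times\col K_*\quad\text{if }d=\tau.
\]
Let $\Xi=(X,Y^\circ)$ in the first case and $\Xi=(X^\circ,Y^\circ)$ in the second, so that $\Xi$ generates $\mathcal M^d$. Under every $\Q_C$, the process $Y$ takes values in $\col K_*$. Hence $(X,Y)=\Xi+uv_0$ for a random $v_0\in\mathcal V$.

Let $\mathcal V_n$ be the ball of radius $n$ in $\mathcal V$, and let $\phi^{[n]}(\Xi)$ be the average of $\phi_1(\Xi+uv)$ over $v\in\mathcal V_n$. (If $\mathcal V=\{0\}$, simply take $\phi=\phi_1$.) The average of $\phi_1(\Xi+u(v_0+v))$ differs from $\phi^{[n]}(\Xi)$ by at most
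\[
\operatorname{vol}\{\mathcal V_n\,\triangle\,(\mathcal V_n+v_0)\}/\operatorname{vol}\mathcal V_n.
\]
This ratio is at most $2$ and tends to zero. By dominated convergence, the average of the limits \eqref{eq:lim} over shifts in $\mathcal V_n$ equals $\Q_C\phi^{[n]}+o(1)$, for each $C$.

A subsequence of $\phi^{[n]}$ converges weak-$*$ in $L^\infty(\mathcal M^d,\Q_0)$ to a test $\phi$. Since $\Q_C\ll\Q_0$, we have $\Q_C\phi^{[n]}\to\Q_C\phi$ along this subsequence, for all $C$. So $\Q_C\phi$ lies between the infimum and the supremum over $(\delta,\eta)$ of the limits \eqref{eq:lim}. This proves Theorem~\ref{thm:rep}.

\emph{Step 4: the envelope.} Given $C$ and $\gamma=(A,B,G)$, apply Theorem~\ref{thm:rep} to $(A,B-B_C,G)$ and to any subsequence. Its upper inequality at $0$ gives $\Q_0\phi\le\varrho$, so $\Q_C\phi\le\pi^d(C;\Sigma_*,J_*)$. Its lower inequality at $C$ then gives \eqref{eq:env} along that subsequence. For the last assertion of Theorem~\ref{thm:env}, start from a subsequence along which $\E_{C,\gamma,0}\phi_T$ tends to its limit superior. Along it, $\E_{C,\gamma,\nu}\phi_T$ has the same limit for every $\nu$.\qed

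\subsection{Proof of Theorem~\ref{thm:test}}

Steps 1--3 are carried out under $\mathrm P^{(T)}_0$. By exact invariance of the test we may again take $\mu=\tau=0$. Write $\lambda=\lambda_T$.

\emph{Step 1: least squares.} By (F3) and nonsingularity of $(\beta,\Gamma'\ap)$, the regressors are a nonsingular linear transformation of
\[
R_t=(z_t',\ S_{t-1}'\ap/\sqrt T,\ 1,\ t/T)',
\]
where the last entry is omitted if $d=\mu$. By (F1) and (F2), $T^{-1}\sum_tR_tR_t'$ converges weakly to a block-diagonal matrix. Its blocks are $\Sigma_z$ and the Gram matrix of $(X',1,u)$ or $(X',1)$, so it is almost surely nonsingular. By (F4), $T^{-1/2}\sum_t\e_tR_t'=O_P(1)$. Thus, with $\vartheta_T=O_P(1)$,
\begin{equation}\label{eq:ols}
\begin{gathered}
\hat\e_t-\e_t=T^{-1/2}\vartheta_TR_t,\qquad\sum_t|\hat\e_t-\e_t|^2=O_P(1),\\
\hat\Gamma_j-\Gamma_j=O_P(T^{-1/2}),\qquad\hat\Pi-\Pi=O_P(T^{-1/2})\beta'+O_P(T^{-1})\ap'\Gamma.
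\end{gathered}
\end{equation}
The zero eigenvalue of $\Pi\Pi'$ is isolated, and its eigenspace is $\col\ap$. So, after a rotation of $\hap$, which changes neither $\hat L^d$ nor the test, $\hap-\ap=O_P(T^{-1/2})$. It follows that $\hat C\to\bar C$ and $\hat\Sigma_*\to\Sigma_*$ in probability, and that $\hap'\alpha=O_P(T^{-1/2})$. Therefore
\begin{equation}\label{eq:Uhat}
\hat U_t=\hap'\e_t+T^{-1/2}\rho_Tz_t,\qquad\hat X_{t-1}=\ap'S_{t-1}/\sqrt T+\iota_Tg_t,
\end{equation}
with matrices $\rho_T=O_P(1)$ and $\iota_T=o_P(1)$ that do not depend on $t$.

\emph{Step 2: the score estimator.} All bounds below are uniform in $m_T$, by Assumption~\ref{a:tune}(a). Let $D_\psi=\E_f\nabla\psi$, $\Sigma_\psi=\Var\psi(\e)$ and
\[
\Theta=(\Sigma_\psi+\lambda I)^{-1}D_\psi,\qquad\ell_T=\Theta'(\psi-\E_f\psi).
\]
By \eqref{eq:ibp}, $D_\psi=\operatorname{Cov}(\psi,\ell)$. So $\Theta$ minimizes
\[
\E_f|\ell-\Theta'(\psi-\E_f\psi)|^2+\lambda|\Theta|^2.
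\]
The minimum tends to zero, because the span of the $\psi_j$ is dense, $m_T\to\infty$ and $\lambda\to0$. Hence
\[
\ell_T\to\ell\ \text{ in }L^2(f),\qquad|\Theta|=o(\lambda^{-1/2}),\qquad\Theta'D_\psi=\E_f[\ell_T\ell']\to J.
\]
The functions $\psi$ and $\nabla\psi$ are bounded and Lipschitz. By \eqref{eq:ols} and Chebyshev's inequality, $|\hat D_\psi-D_\psi|+|\hat\Sigma_\psi-\Sigma_\psi|=O_P(T^{-1/2})$. Therefore
\[
\hat\Theta-\Theta=(\hat\Sigma_\psi+\lambda I)^{-1}\{\hat D_\psi-D_\psi-(\hat\Sigma_\psi-\Sigma_\psi)\Theta\}=O_P(T^{-1/2}\lambda^{-3/2})=o_P(1).
\]
It follows that $|\hat\Theta|=O_P(\lambda^{-1/2})$. Moreover, in probability, $\hat\Theta'D_\psi$ and $\hat J$ tend to $J$, and $\hat J_*$ and $\hat H$ tend to $J_*$.

\emph{Step 3: weighted sums of scores.} Let $\tilde g_t$ be $g_t$ minus its sample average, and write
\[
\langle a_t\rangle=T^{-1/2}\sum_ta_t\tilde g_t'.
\]
This operation annihilates constants. Since $g_t$ contains the entry $1$, we have $\tilde g_t=P_Tg_t$ for a matrix $P_T=O_P(1)$. By (F4), $\langle a(\e_t)\rangle=O_P(\|a\|_{L^2(f)})$ for any deterministic vector function $a$, which may depend on $T$. Step~2 then gives
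\[
\langle\hat\Theta'\psi(\e_t)\rangle=\langle\ell_T(\e_t)\rangle+(\hat\Theta-\Theta)'\langle\psi(\e_t)\rangle=\langle\ell(\e_t)\rangle+o_P(1).
\]
A Taylor expansion gives
\[
\langle\psi(\hat\e_t)-\psi(\e_t)\rangle=D_\psi\langle\hat\e_t-\e_t\rangle+\big\langle\{\nabla\psi(\e_t)-D_\psi\}(\hat\e_t-\e_t)\big\rangle+O_P(T^{-1/2}),
\]
because the remainder is bounded by a constant times $T^{-1/2}\max_t|\tilde g_t|\sum_t|\hat\e_t-\e_t|^2$. The middle term has norm at most
\[
|\vartheta_T|\,|P_T|\,\Big|\frac1T\sum_t\{\nabla\psi(\e_t)-D_\psi\}\otimes R_t\otimes g_t\Big|.
\]
The summands here are martingale differences. Their conditional second moments sum to at most a constant times $\max_t|g_t|^2\sum_t|R_t|^2=O_P(T)$. So the middle term is $O_P(T^{-1/2})$, by (F4).

Now multiply by $\hat\Theta'$. Since $T\lambda\to\infty$ and $\langle\hat\e_t-\e_t\rangle=O_P(1)$,
\[
\langle\hat\Theta'\psi(\hat\e_t)\rangle=\langle\ell(\e_t)\rangle+J\langle\hat\e_t-\e_t\rangle+o_P(1).
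\]
The residual errors therefore cancel in \eqref{eq:lhat}:
\[
\langle\hat J^{-1}\hat\Theta'\psi(\hat\e_t)-\hat\e_t\rangle=\langle J^{-1}\ell(\e_t)-\e_t\rangle+o_P(1).
\]
By \eqref{eq:Uhat} and (F2), $\langle\hat U_t\rangle=\langle\ap'\e_t\rangle+o_P(1)$. Combining the last two relations,
\begin{equation}\label{eq:key}
\langle\hat\ell_{*t}\rangle=\langle J_*\ap'J^{-1}\ell(\e_t)\rangle+o_P(1)=\langle\ell_*(\e_t)\rangle+o_P(1).
\end{equation}

\emph{Step 4: the limit law.} By \eqref{eq:Uhat}, each weight that multiplies $\hat\ell_{*t}$ in $\hat L^d$ is a linear function of $\tilde g_t$. Its coefficients are $O_P(1)$, and they differ by $o_P(1)$ from those obtained with $\ap'S_{t-1}/\sqrt T$ in place of $\hat X_{t-1}$. By \eqref{eq:key}, $\hat L^d$ is thus, up to $o_P(1)$, the same statistic computed from $\ap'\e_t$, $\ell_*(\e_t)$ and $(\bar C,\Sigma_*,J_*)$.

Up to another $o_P(1)$, that statistic is a continuous function of $\mathcal T_T$. Its limit is $L^d(\bar C)$ evaluated at $(X,Y)$, because $W_{\ell_*}=\Sigma_*^{-1}X+Y$. By (F5), the limit law under $\mathrm P^{(T)}_\theta$ is obtained by weighting with $\Lambda_\theta$. Under this weighting, Proposition~\ref{prop:labf}(c) shows that
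\[
\big(X-u\delta,\ Y-u(K_*\delta+\E_f[\xi b])\big)
\]
has law $\Q_C$. These shifts leave $L^d(\bar C)$ unchanged; recall that $\delta=0$ if $d=\mu$. This proves (a).

\emph{Step 5: the critical value.} Realize $\Q_0$ by $X=\Omega^{1/2}W_1$ and $Y=K^{1/2}W_2$, with independent standard Brownian motions $W_1$ and $W_2$. Then $L^d(C)$ is almost surely continuous in $(C,\Omega,H)$. By Lemma~\ref{lem:LR} and P\'olya's theorem, $\mathrm{pv}^d(\,\cdot\,;C,\Omega,H)$ is continuous in the supremum norm at $(\bar C,\Sigma_*,J_*)$.

The estimators remain consistent under $\mathrm P_\theta^{(T)}$, by contiguity. So the $p$-value converges weakly to the law of $\mathrm{pv}^d(L^d(\bar C);\bar C,\Sigma_*,J_*)$ under $\Q_C$. This variable is uniform under $\Q_0$, and hence has no atom at $\varrho$ under $\Q_C\ll\Q_0$. The event that it is below $\varrho$ coincides almost surely with $\{\phi^d_{\bar C}=1\}$. This proves (b).\qed

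\subsection{Proofs of Proposition~\ref{prop:info} and Corollary~\ref{cor:compare}}

\emph{Proposition~\ref{prop:info}(a).} The case $C=0$ is trivial, so let $C\neq0$. Put $H_3=H_1-H_2$. Let $(X,Y_2)$ follow \eqref{eq:red} with $H=H_2$. Add the observation $\dd Y_3=H_3CX\,\dd u+\dd Z_3$, where $Z_3$ is an independent Brownian motion with covariance $H_3$. Then $(X,Y_2+Y_3)$ follows \eqref{eq:red} with $H=H_1$. For $i=1,2$, let $L_i$ and $\phi_i$ be the statistic $L^d(C)$ and the optimal test for $H_i$.

The calculation in Lemma~\ref{lem:LR} shows that $L_1$ is also the log-likelihood ratio when $Y_2^\circ$ and $Y_3^\circ$ are observed separately. In that experiment $\phi_2$ is a competing test of level $\varrho$, which gives the weak inequality. If $H_3C=0$, then $L_1=L_2$ and equality holds.

Suppose that $H_3C\ne0$ and that the two powers are equal. Since $L_1$ has no atoms, the necessity part of the Neyman--Pearson lemma gives $\phi_1=\phi_2$ almost surely. Choose $e$ with $C'H_3e\ne0$, and let $g(u)=2u^3-3u^2+u$. Then $g(0)=g(1)=\int u\dot g=0$. Under $\Q_0$, Gaussian regression on $\int\dot g\,e'\dd Y_3$ gives $Y_3=Y_3^\dagger+\zeta gH_3e$, where $\zeta$ is a nondegenerate normal variable independent of $(X,Y_2,Y_3^\dagger)$.

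The vector $w_C$ does not depend on $\zeta$. So, for both values of $d$, $L_1$ is affine in $\zeta$ with slope
\[
e'H_3C\int_0^1X\dot g\,\dd u=-e'H_3C\int_0^1g\,\dd X,
\]
which is almost surely nonzero. Given $(X,Y_2,Y_3^\dagger)$, the test $\phi_1$ thus takes both values with positive probability, whereas $\phi_2$ is constant. This is a contradiction.

\emph{Proposition~\ref{prop:info}(b).} For $a\in C_c^\infty(\R^q)$, equation \eqref{eq:ibp} and $F'\ap=I_q$ give $\E_f[a(U)\ell_*]=\E_f[\nabla a(U)]$. So the density of $U$ has a weak gradient, and its score is $\E_f[\ell_*\mid U]$. This gives membership in $\mathfrak F_q$ and the formula for $J_*-J_U$. The inequality $J_U\ge\Sigma_*^{-1}$ is the information inequality. The last formula is the Schur complement identity for $J$ in the basis $(\ap,\alpha)$.

\emph{Proposition~\ref{prop:info}(c).} Given $F_0$ with $\ap'F_0=I_q$, use the coordinates $\e=F_0U+\alpha U_2$. The scores for $U$ and $U_2$ are $F_0'\ell$ and $\alpha'\ell$. If $J_U=J_*$, take $F_0=F$. By (b) and continuity, the gradient of the log density in $U$ is a function of $U$ alone. The log density is then additive, so $U$ and $U_2$ are independent.

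Conversely, if $U$ and $U_2$ are independent, then $F_0'\ell$ is a function of $U$ and $\alpha'\ell$ is a function of $U_2$. Hence $\alpha'JF_0=0$. Together with $\ap'F_0=I_q$ this forces $F_0=F$. So $\ell_*$ is a function of $U$, and $J_U=J_*$.

\emph{Corollary~\ref{cor:compare}(a).} If $B=0$ and $d=\mu$, then $h=\ap CX-\Pi\mu_1$. Consider $Y^\sharp=\ap'W_\ell-\Sigma_*^{-1}X$, and put $K^\sharp=\ap'J\ap-\Sigma_*^{-1}$. As in Proposition~\ref{prop:labf}(c), the drift of $Y^\sharp$ is $K^\sharp CX$ plus a constant. Its noise has covariance $K^\sharp$ and is independent of the noise of $X$. So $X$ and the bridge of $Y^\sharp$ have the law given by \eqref{eq:red} with $(\Omega,H)=(\Sigma_*,\ap'J\ap)$.

By Proposition~\ref{prop:labf} and (F5), the test $\phi_C^\mu$ for this pair, computed from $\ap'\e_t$ and $\ap'\ell(\e_t)$ at the fixed null parameter, has the stated size and power. The comparison with the envelope follows from Proposition~\ref{prop:info}(a) and (b).

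\emph{Corollary~\ref{cor:compare}(b).} If $k=1$ and $A=0$, then $\ap'\Pi_T=C\ap'/T$. So $\ap'y_t$ follows the $q$-dimensional model with null rank zero, local parameter $C$ and innovations $\ap'\e_t$. Apply the last assertion of Theorem~\ref{thm:env} to that model, and then Proposition~\ref{prop:info}(a).\qed

\end{document}
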